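\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Quantum random power methods with an optimal depth--query trade-off\\ for ground state computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study quantum-classical hybrid algorithms that output a ground state of an $N\times N$ Hamiltonian as a classical vector. The Hamiltonian has norm at most one, is accessed through controlled Hamiltonian simulation or block encoding, and has a spectral gap of width $\Delta$ at a known energy. Suppose that a circuit may make at most $D$ queries before all its qubits are measured. We show that the number of queries needed to reach infidelity $\epsilon$ with constant probability is
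\[
\Theta\!\left(\frac{N}{D\Delta^2}\Big(\log\frac1{\gamma_*}+\frac1\epsilon\Big)+\frac{N}{\Delta\sqrt\epsilon}\right),
\]
where $\gamma_*$ is the larger of the initial overlap and $N^{-1/2}$. The lower bound is a worst-case bound, valid when $\Delta$, $\epsilon$, $\gamma_*$ are below absolute constants. No logarithmic factor is hidden, and gates other than queries are not counted. For $D\le1/\Delta$ the optimum is attained by a random power method that uses one shot and changes one coordinate per iteration. It converges with probability one from every initial vector. With a filter of constant gap it needs $\cO(N(\log\gamma_*^{-1}+\epsilon^{-1}))$ iterations and no sparsity assumption, whereas Ko, Park and Choi need $\cO(Ns^2\epsilon^{-2}\log\gamma^{-1})$ iterations for an $s$-sparse filter and overlap $\gamma$. Our circuits load the current iterate. For $s$-sparse filters, basis-state inputs suffice at the price of a factor $s$.
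\end{abstract}
\maketitle

\section{Introduction}

Computing ground states is among the main intended uses of quantum computers. When the output is a quantum state, polynomial filtering gives near-optimal algorithms \cite{LT,DLT}, and the optimal query complexity is now known \cite{CGWZ}. A different task is to output the amplitudes of the ground state as a classical vector. Its cost is at least linear in the dimension $N$, but the work can be spread over many short circuits, since a classical iterate survives from one circuit to the next.

Ko, Park and Choi \cite{KPC} exploited this in their quantum random power method. Hadamard tests supply a few entries of a filter $p(H)$, and a classical stochastic iteration uses them to update a vector. Their main theorem gives $\cO(Ns^2\epsilon^{-2}\log\gamma^{-1})$ iterations, where $p(H)$ is $s$-sparse, $\gamma>0$ is the initial overlap and $\epsilon$ is the infidelity. Each iteration needs further repetitions to estimate the entries. When depth is unrestricted, $\widetilde\cO(N/(\Delta\sqrt\epsilon))$ queries suffice for gap $\Delta$ \cite{CGW}, and this is optimal up to logarithms \cite{WY}.

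In this paper, we determine the cost at every query depth, up to a constant factor. We assume, as in \cite{LT,DLT,CGWZ}, that $\|H\|\le1$ and that the position of the gap is known. It plays the role of the a priori filtering bounds of \cite{KPC}. Throughout,
\begin{equation}
\gamma_*=\max\{\gamma,N^{-1/2}\},\qquad \Lambda=\log(2/\gamma_*).
\end{equation}

\section*{Contribution}
\begin{itemize}
\item We give a random power method with one shot per iteration (Theorem~\ref{thm:conv}). It converges with probability one, even if $\gamma=0$. For a normalized filter of gap $\delta$, it reaches infidelity $\epsilon$ with probability $0.99$ in $\cO(N\delta^{-2}(\Lambda+1/\epsilon))$ iterations. No sparsity is needed, the power of $1/\epsilon$ drops from two to one, and $\Lambda$ is added to $1/\epsilon$ instead of multiplying it.

\item We show that query depth $D$ allows a total of $\cO(N(\Lambda+1/\epsilon)/(D\Delta^2)+N/(\Delta\sqrt\epsilon))$ queries, and that no adaptive algorithm does better when $\Delta,\epsilon,\gamma_*$ are small (Theorem~\ref{thm:main}). In particular, the logarithm is necessary. At constant $\epsilon$ and $\gamma=0$, the cost is $\Theta(N\log N/\Delta)$ at depth $1/\Delta$ and $\Theta(N/\Delta)$ at depth $(\log N)/\Delta$.

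\item The circuits above load the iterate, which takes $\cO(N)$ gates. For an $s$-sparse filter with known support, we give a variant with basis-state inputs and $\cO(Ns\delta^{-2}(\Lambda+1/\epsilon))$ iterations. Without sparsity, for $\gamma=0$ and $D\Delta\le1$, circuits with short descriptions need nearly $N^2$ iterations (Theorem~\ref{thm:lower}(c)).
\end{itemize}

\section*{Comparison to existing algorithms}

Table~\ref{tab} lists the bounds. The closest algorithm besides \cite{KPC} is that of Chen, Gily\'en and de Wolf \cite{CGW}, who combine the noisy power method \cite{HP} with unbiased tomography. They do not need the position of the gap, and they also treat eigenspaces and time complexity. Using their sample-based tomography lowers the depth to $\widetilde\cO(1/\Delta)$ at a cost of $\widetilde\cO(N/(\Delta\epsilon))$ queries. Wada and Yoshioka \cite{WY} trade copies of the ground state against evolution time, and the depth-independent term $\Omega(N/(\Delta\sqrt\epsilon))$ already follows from their lower bound. What we add is the dependence on $D$, the term containing $\Lambda$, and upper bounds that match without logarithmic loss. Depth--query trade-offs are familiar from amplitude estimation \cite{GT,ACGN}; see \cite{AGK} for recent tight bounds on hybrid query algorithms. A classical method for ground states of small $\ell_1$-norm is analyzed in \cite{CWZ}.

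\begin{table}[htbp]
\begin{tabular}{|c|c|c|c|c|}
\hline
Method & Sparsity & Iterations & Query depth & Total queries\\ \hline
\cite{KPC} & $s$ & $\cO(Ns^2\epsilon^{-2}\log\gamma^{-1})$ & that of the filter & iterations $\times$ shots $\times$ depth\\ \hline
Algorithm 1, basis inputs & $s$ & $\cO(Ns(\Lambda+\epsilon^{-1}))$ & that of the filter & iterations $\times$ depth\\ \hline
Algorithm 1 & not needed & $\cO(N(\Lambda+\epsilon^{-1}))$ & that of the filter & iterations $\times$ depth\\ \hline
\cite{CGW} & not needed & -- & unrestricted & $\widetilde\cO\big(\frac{N}{\Delta\sqrt\epsilon}\big)$\\ \hline
Theorem~\ref{thm:main} & not needed & -- & any $D$ & $\Theta\big(\frac{N(\Lambda+1/\epsilon)}{D\Delta^2}+\frac{N}{\Delta\sqrt\epsilon}\big)$\\ \hline
\end{tabular}
\caption{Cost of computing a ground state as a classical vector. The first three rows assume a normalized filter of constant gap. Our bounds hold with constant success probability.}
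\label{tab}
\end{table}

Two statements of \cite{KPC} need comment. First, their iteration bound is asserted with probability one. This cannot hold literally. With positive probability the same coordinates are drawn in each of the first $T$ steps, and then the other coordinates never move. We prove convergence with probability one, and the iteration bound with probability $0.99$. Second, they use a Chebyshev filter of degree $\cO(\Delta^{-1/2})$. Theorem~\ref{thm:conv} accepts any filter, so it retains this depth whenever that filter can be block encoded with constant normalization. Theorem~\ref{thm:lower} shows that such a block encoding cannot exist for all $H$.

Several ingredients are borrowed. Interference with a reference state comes from \cite{KP,ACGN,CGW}. A warm-up followed by steps of order $1/t$ is standard in streaming principal component analysis \cite{Jain}, as is the use of noise to leave saddle points \cite{Ge}. For deep circuits we use the interleaved amplification of \cite{HMW} and a bootstrapping scheme like that of \cite{HKOT}. The lower bound adapts the van Trees method \cite{GL}, the hybrid argument \cite{BBBV}, and the idea that information about an eigenvector grows at most geometrically \cite{SER}. Fisher information per measured block is also used in \cite{KLMR}. To our knowledge, the new steps are the use of a random phase to evaluate a logarithmic potential exactly (Lemma~\ref{lem:drift}) and the Fisher information bound for long circuits (Lemma~\ref{lem:fisher}).

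\section*{Organization}
Section~\ref{sec:prelim} sets up the problem and the filters. Section~\ref{sec:alg} describes the estimator and the algorithm, and then states the guarantees. Section~\ref{sec:cost} discusses costs other than queries. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

Let $H$ be Hermitian on $\mathbb C^N$, with $N=2^n$ and $\|H\|\le1$. Let $P$ project onto its ground space, which may be degenerate, and set
\[
r(x)=\|Px\|^2/\|x\|^2 .
\]
Inner products are antilinear in the first argument, and $C$ denotes absolute constants. Arithmetic and gates are exact.

\begin{problem}\label{prob}
We are given $\mu$ and $\Delta>0$ such that the ground energy $\lambda_1$ is at most $\mu-\Delta/2$ and all excited energies are at least $\mu+\Delta/2$. (We assume that $P\neq I$.) We are also given $\epsilon\in(0,1)$, $\gamma\in[0,1]$ and a classical unit vector $x_1$ with $\|Px_1\|\ge\gamma$. Output a classical vector $x$ with $r(x)\ge1-\epsilon$.
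\end{problem}

The oracle $U$ is either $e^{-iH}$ or a block encoding of $H$, and all results hold in both models. A \emph{query} applies $I$, $U$ or $U^\dagger$ as selected by a control register. Thus $e^{imH}$ costs $|m|$ queries. An \emph{iteration} runs a circuit on fresh qubits and measures all of them. The circuit may contain arbitrary $H$-independent gates and may depend on earlier outcomes and on classical randomness. The \emph{query depth} $D$ is the largest number of queries in one iteration.

A \emph{circuit for} a vector $y$, $\|y\|\le1$, is a unitary $\mathcal W$ such that $\mathcal W\ket0\ket0=\ket0\ket y+\ket\perp$, where the ancillas of $\ket\perp$ are orthogonal to $\ket0$. Amplitude amplification \cite{BHMT} states the following. If $\|y\|=\sin\vartheta$ and $\ell$ is odd, then $\ell$ uses of $\mathcal W^{\pm1}$ give a circuit for $(\sin\ell\vartheta/\sin\vartheta)\,y$.

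\subsection{Quantum polynomial filtering}

A \emph{filter of gap} $\delta\in(0,1]$ is a Hermitian matrix $A$ with $\|A\|\le1$ that commutes with $P$ and satisfies, for some $\alpha$, $A\succeq\alpha$ on the range of $P$ and $A\preceq\alpha-\delta$ on its kernel. A block encoding of $A$ gives a circuit for $Ax$ for any known unit vector $x$.

\begin{lemma}\label{lem:filter}
(a) For each $D\ge1$, a filter of gap $\min\{1,D\Delta\}/80$ can be block encoded with at most $D$ queries.

(b) For $\eta\in(0,1/2)$, $\cO(\Delta^{-1}\log\eta^{-1})$ queries block encode a Hermitian matrix $f(H)$ with $1-\eta\le f(\lambda_1)\le1$ and $|f(\lambda)|\le\eta$ at all excited energies.
\end{lemma}
\begin{proof}
By a linear combination of unitaries, one query block encodes $\bar H=(H-\mu)/2$ in the block-encoding model. In the simulation model it block encodes $\bar H=(\sin H-\mu')/2$, where $\mu'$ is the mean of $\sin(\mu\pm\Delta/2)$. In both cases $\bar H\preceq-\Delta/8$ on the ground space and $\bar H\succeq\Delta/8$ on its complement. Part (b) is then the sign filter of \cite[Lemma 5]{LT}.

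For (a), let $d\ge D/4$ be the largest odd integer with $2d-1\le D$. With $T_d$ the Chebyshev polynomial, put
\[
p(t)=Z^{-1}\int_0^t\big(T_d(u)/u\big)^2du,\qquad p(1)=1 .
\]
This polynomial is odd, nondecreasing and of degree $2d-1$. Since $|T_d(u)|=|\sin(d\arcsin u)|$, the integrand is at most $\min\{d^2,u^{-2}\}$, and at least $4d^2/\pi^2$ on $[0,1/d]$. Hence $Z\le2d$ and $p(t)\ge\min\{1,dt\}/5$ on $[0,1]$. An odd real polynomial bounded by one on $[-1,1]$ can be applied to a block-encoded Hermitian matrix with as many calls as its degree \cite{GSLW}. So $A=-p(\bar H)$ costs at most $D$ queries, and its gap is at least $\frac25\min\{1,d\Delta/8\}$.
\end{proof}

\subsection{Random power method}

We iterate
\begin{equation}\label{eq:step}
x_{t+1}=\frac{x_t+a_tg_t}{\|x_t+a_tg_t\|},\qquad \E[g_t\mid x_t]=Ax_t .
\end{equation}
The ground-state component grows exponentially in the mean, which suggests tracking $\log r(x_t)$. The obstacle is that the logarithm is concave, so noise can cancel this growth while the overlap is small. In the complex plane, however, $\log|z|$ is harmonic away from zero. Noise with a suitably random phase therefore does not reduce its mean.

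\section{Algorithm description}\label{sec:alg}

\subsection*{Gradient estimator}

\begin{definition}\label{def:circ}
A random vector $g=e^{i\varphi}h$ is a \emph{circular estimator} of $y\in\mathbb C^N$ with bound $v$ if
\begin{enumerate}
\item[(i)] $\E g=y$, and $\|h\|^2\le v$ always;
\item[(ii)] $\E[hh^\dagger]\succeq \frac{v}{2N}I$;
\item[(iii)] $\E[e^{ik\varphi}\mid h]=0$ for all integers $k\ge2$.
\end{enumerate}
\end{definition}

Such an estimator comes from a Hadamard test with a random phase in which the system is measured too. Let $\mathcal W$ be a circuit for $y$. Let $\Gamma$ be a known set containing the support of $y$, and let $u$ be the uniform unit vector on $\Gamma$. Draw $\theta$ uniformly from $[0,2\pi)$ and prepare
\[
\tfrac1{\sqrt2}\big(\ket0\ket0\ket u+e^{-i\theta}\ket1\,\mathcal W\ket0\ket0\big).
\]
Apply a Hadamard gate to the first qubit and measure everything. Let $\nu$ be the outcome of the first qubit and $j$ that of the system. Put $\varphi=\theta+\pi\nu \bmod 2\pi$ and
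\begin{equation}\label{eq:est}
g=2\sqrt{|\Gamma|}\,e^{i\varphi}e_j\quad\text{if all ancillas read }0,\qquad g=0\quad\text{otherwise}.
\end{equation}

\begin{proposition}\label{prop:est}
(a) One shot of a circuit for $y$ gives a circular estimator of $y$ with $v=4N$ and at most one nonzero entry.

(b) Suppose each column of $A$ is supported in a known set of size $s$, and $x$ is a known unit vector. One shot of a block encoding of $A$, applied to a basis state, gives a circular estimator of $Ax$ with $v=16Ns$ and at most one nonzero entry.

(c) One shot of a circuit for $y$ gives a vector $g$ with $\E g=y$, $\|g\|^2\le4N$, and $\E|\ip\psi g|^2\le6$ for every unit vector $\psi$.
\end{proposition}
The proof is in Appendix~\ref{app:est}.

\subsection*{Algorithm}

\noindent\textbf{Algorithm 1} (single-shot quantum random power method).

\noindent\emph{Data:} $x_1$, $\gamma$, a filter $A$ of gap $\delta$, and circular estimators with bound $v\ge N$.
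\begin{enumerate}
\item Set $c=10^{-5}$, $t_0=v/\delta^2$, $n_0=8t_0/c$ and $T_0=\lceil24\Lambda t_0/c^2\rceil$.
\item Draw $t_*$ uniformly from $\{1,\dots,T_0\}$. Set $n_t=n_0+\max\{0,t-t_*\}$ and $a_t=8/(\delta n_t)$.
\item For $t=1,2,\dots$, draw a fresh circular estimator $g_t$ of $Ax_t$ and apply \eqref{eq:step}.
\end{enumerate}
The step size equals $c\delta/v$ until time $t_*$ and then decays. The algorithm does not need to know $\epsilon$. We have not optimized the constants.

\section*{Rigorous guarantee}

Our main result is the following.

\begin{theorem}\label{thm:main}
For every $D\ge1$, Problem~\ref{prob} can be solved with probability at least $2/3$, with query depth at most $D$ and with
\begin{equation}\label{eq:main}
\cO\!\left(\frac{N}{D\Delta^2}\Big(\Lambda+\frac1\epsilon\Big)+\frac N{\Delta\sqrt\epsilon}\right)
\end{equation}
queries in total. If $N\ge64$, $\Delta\le1/32$, $\gamma\le1/8$ and $\epsilon\le1/100$, then every algorithm with this depth and success probability makes at least a constant fraction of \eqref{eq:main} queries in the worst case.
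\end{theorem}

It is a consequence of the next three theorems.

\subsection*{Convergence with shallow circuits}

\begin{theorem}\label{thm:conv}
In Algorithm 1, $r(x_t)\to1$ with probability one. Moreover, for every $\epsilon\in(0,1)$ there is a deterministic $T=\cO(v\delta^{-2}(\Lambda+1/\epsilon))$ such that
\[
\PP\big(r(x_t)\ge1-\epsilon\ \text{ for all }t\ge T\big)\ge0.99 .
\]
One may take $v=4N$ for any block-encoded filter, or $v=16Ns$ with basis-state inputs in the setting of Proposition~\ref{prop:est}(b).
\end{theorem}
The proof is in Appendix~\ref{app:conv}.

\subsection*{Amplification with deeper circuits}

\begin{theorem}\label{thm:deep}
There is a constant $L_0\ge1$ such that the upper bound \eqref{eq:main} holds whenever $D\Delta\ge L_0$.
\end{theorem}
The proof, in Appendix~\ref{app:deep}, runs the power method in batches and amplifies the gradient before estimating it.

\subsection*{A lower bound for all adaptive algorithms}

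\begin{theorem}\label{thm:lower}
Let $N\ge64$, $\Delta\le1/32$, $\gamma\le1/8$ and $\epsilon\le1/100$. Suppose an algorithm of query depth at most $D$ solves every instance of Problem~\ref{prob} with probability at least $2/3$.

(a) If it uses at most $T$ iterations, then
\[
T=\Omega\Big(\frac{N(\Lambda+1/\epsilon)}{(D\Delta)^2}+\frac{N}{D\Delta\sqrt\epsilon}\Big).
\]

(b) If it uses at most $Q$ queries, then $Q$ is at least a constant fraction of \eqref{eq:main}.

(c) Suppose also that $\gamma=0$, $D\Delta\le1$, and every circuit is taken from a fixed list of $2^B$ circuits, $B\ge1$. Then $T=\Omega\big(N^2/(B\epsilon(D\Delta)^2)\big)$.
\end{theorem}
The proof is in Appendix~\ref{app:lower}. By (a), Algorithm 1 with the filter of Lemma~\ref{lem:filter}(a) also has the optimal number of iterations when $D\Delta\le1$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $D\Delta<L_0$, apply Theorem~\ref{thm:conv} with $v=4N$ and the filter of Lemma~\ref{lem:filter}(a), whose gap is $\Omega(D\Delta)$. This takes $\cO(N(\Lambda+1/\epsilon)/(D\Delta)^2)$ iterations of at most $D$ queries each. Otherwise apply Theorem~\ref{thm:deep}. The lower bound is Theorem~\ref{thm:lower}(b).
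\end{proof}

\section{Complexity of constructing the gradient estimator}\label{sec:cost}

Up to normalization, a step of Algorithm 1 changes one entry of the iterate. We store the unnormalized iterate in a binary tree with the partial sums of $|x_j|$ and $|x_j|^2$. An update then takes $\cO(\log N)$ arithmetic operations, compared with $\cO(1)$ in \cite{KPC}. The tree provides the norm, the random index needed in Proposition~\ref{prop:est}(b), and the angles for preparing $\ket{x_t}$.

The estimator of Proposition~\ref{prop:est}(a) spends $\cO(N)$ gates on preparing $\ket{x_t}$. That of Proposition~\ref{prop:est}(b) spends only $\mathrm{poly}(n,s)$ gates outside the filter, and still improves the iteration bound of \cite{KPC} in both $s$ and $\epsilon$. Theorem~\ref{thm:lower}(c) explains why one cannot have both small circuits and no sparsity assumption. Circuits with $\mathrm{poly}(n)$ gates from a finite gate set have $B=\mathrm{poly}(n)$. Under the hypotheses of (c), they need $N^2/\mathrm{poly}(n)$ iterations in the worst case.

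\section{Conclusion}

For a gap at a known position, we have found the query complexity of computing a ground state as a classical vector at every query depth. Up to depth $1/\Delta$, a single-shot random power method is optimal. Further depth keeps reducing the cost until $D$ is of order $\Delta^{-1}(\Lambda\sqrt\epsilon+1/\sqrt\epsilon)$.

Some questions remain. We do not know whether \eqref{eq:main} can be attained without knowing $\mu$, nor the optimal dependence on a small failure probability. Our hard instances are dense, so the best dependence on $s$ for sparse filters is open. We have not tested the method numerically.

\appendix

\section{The proof of Proposition~\ref{prop:est}}\label{app:est}

On the event that the ancillas read $0$, the pair $(j,\varphi)$ has density
\[
\frac{|u_j+e^{-i\varphi}y_j|^2}{4\pi}=\frac{u_j^2+|y_j|^2+u_j(e^{-i\varphi}y_j+e^{i\varphi}\bar y_j)}{4\pi}.
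\]
Integrating against $1$, $e^{i\varphi}$ and $e^{ik\varphi}$ with $k\ge2$ gives $(u_j^2+|y_j|^2)/2$, $u_jy_j/2$ and $0$, respectively. On the complementary event $\varphi$ is uniform. So \eqref{eq:est} has mean $y$, satisfies $\|g\|^2\le4|\Gamma|$, and has property (iii).

(a) Take $\Gamma$ to be all indices. Each $j$ occurs with probability at least $1/(2N)$, so $\E[hh^\dagger]\succeq2I$.

(b) Draw $k$ with probability $|x_k|/\|x\|_1$. Let $g'$ be the estimator \eqref{eq:est} of $Ae_k$, with $|\Gamma|=s$. Then $g''=\|x\|_1(x_k/|x_k|)g'$ has mean $Ax$, satisfies $\|g''\|^2\le4Ns$, and has property (iii). With probability $1/2$ output $2g''$. Otherwise output $4\sqrt{Ns}\,e^{i\varphi}e_j$ with $j$ and $\varphi$ uniform and independent. The second branch gives (ii), and (i) and (iii) hold for the mixture.

(c) Draw a Haar-random unitary $R$, apply (a) to $Ry$, and multiply the result by $R^\dagger$. Since $\E|(R\psi)_j|^2|(Ry)_j|^2\le 2/(N(N+1))$,
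\[
\E|\ip\psi g|^2=2N\,\E\sum_j|(R\psi)_j|^2\big(N^{-1}+|(Ry)_j|^2\big)\le2+\frac{4N}{N+1}\le6 .\qquad\square
\]

\section{The proof of Theorem~\ref{thm:conv}}\label{app:conv}

For a step size $0<a\le c\delta/v$, define
\[
b=\frac{av}{48N\delta}\le\frac{c}{48N},\qquad V_a(x)=\log\frac{1+b}{r(x)+b}\ge0 .
\]
Write $r=r(x)$. From $V_a=-\log\big(1-\frac{1-r}{1+b}\big)$ we get
\begin{equation}\label{eq:compare}
1-r\le2V_a\ \text{ always},\qquad V_a\le2(1-r)\ \text{ if }r\ge\tfrac12 .
\end{equation}
The derivative of $V_a$ with respect to $\log a$ is $-b(1-r)/((1+b)(r+b))$. Hence
\begin{equation}\label{eq:change}
V_{a'}\le V_a+(1-r)\log(a/a')\qquad\text{for }a'\le a .
\end{equation}

\begin{lemma}\label{lem:drift}
Let $x$ be a unit vector and $g$ a circular estimator of $Ax$ with bound $v\ge N$. For $0<a\le c\delta/v$,
\[
\E V_a(x+ag)\le V_a(x)-a\delta(1-r(x))+2a^2v .
\]
\end{lemma}

\begin{proof}
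We have $a^2v/b=48N\delta a\le48c$. So $2a^2v\le b/16$, and in particular $x+ag\ne0$. Put $G=P+bI$ and $q=\ip x{Gx}=r+b$. Then
\[
V_a(z)=\log(1+b)+\log\|z\|^2-\log\ip z{Gz}.
\]
The inequality $\log t\le t-1$ gives
\begin{equation}\label{eq:norm}
\E\log\|x+ag\|^2\le2a\ip x{Ax}+a^2v .
\end{equation}

For the last term of $V_a$, condition on $h$ and set $\zeta=a\ip x{Gh}$ and $\omega=a^2\ip h{Gh}$. Then $|\zeta|^2\le q\omega$ and $\omega\le2a^2v\le q/16$, so $|\zeta|\le q/4$. Let $\beta$ be the larger root of $\beta+|\zeta|^2/\beta=q+\omega$. The left side is increasing for $\beta\ge|\zeta|$ and is at most $q+\omega$ at $\beta=q$. Therefore
\[
q\le\beta\le\tfrac{17}{16}q,\qquad \beta-q=\omega-|\zeta|^2/\beta\ge\omega-|\zeta|^2/q\ge0 .
\]
The quadratic form now factors:
\[
\ip{x+ag}{G(x+ag)}=q+\omega+2\re(\zeta e^{i\varphi})=\beta\,\big|1+(\zeta/\beta)e^{i\varphi}\big|^2 .
\]
Expand the logarithm in powers of $(\zeta/\beta)e^{i\varphi}$. By (iii), only the first power has nonzero conditional mean. With $m_1=\E[e^{i\varphi}\mid h]$, this gives
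\begin{align*}
\E\big[\log\ip{x+ag}{G(x+ag)}\bigm|h\big]&=\log\beta+\frac{2\re(\zeta m_1)}\beta\\
&=\log q+\frac{2\re(\zeta m_1)}q+\Big[\log\frac\beta q-\frac{2\re(\zeta m_1)}q\Big(1-\frac q\beta\Big)\Big].
\end{align*}
Since $\log(\beta/q)\ge1-q/\beta$ and $2|\zeta m_1|/q\le1/2$, the bracket is at least $(\beta-q)/(2\beta)\ge(\omega-|\zeta|^2/q)/(3q)$. By (i), $\E[\zeta m_1]=a\ip x{GAx}$. The gap of $A$ gives
\[
\frac{\ip x{GAx}}q-\ip x{Ax}=\frac{(1-r)\ip x{PAx}-r\ip x{(I-P)Ax}}q\ge\frac{\delta r(1-r)}q .
\]
Together with \eqref{eq:norm}, we obtain
\begin{equation}\label{eq:predrift}
\E V_a(x+ag)-V_a(x)\le a^2v-\frac{2a\delta r(1-r)}q-\frac{\E[\omega-|\zeta|^2/q]}{3q}.
\end{equation}
Both subtracted terms are nonnegative. If $r\ge b$, then $r/q\ge1/2$ and the lemma follows from the first.

If $r<b$, we use the second. By the Cauchy--Schwarz inequality,
\[
|\zeta|^2\le a^2\big(\sqrt r\,\|Ph\|+b\|h\|\big)^2\le a^2\big(r+\tfrac b2\big)\big(\|Ph\|^2+2b\|h\|^2\big)\le\tfrac34a^2q\big(\|Ph\|^2+2b\|h\|^2\big).
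\]
So $\omega-|\zeta|^2/q\ge a^2(\|Ph\|^2/4-b\|h\|^2/2)$. Property (ii) gives $\E\|Ph\|^2\ge v/(2N)$. As $3q\le6b$, the last fraction in \eqref{eq:predrift} is at least
\[
\frac{a^2}{6b}\Big(\frac v{8N}-\frac{bv}2\Big)=a\delta-\frac{a^2v}{12}.\qedhere
\]
\end{proof}

\emph{The warm-up.} Write $r_t=r(x_t)$. For $a=c\delta/v$ we have $b=c/(48N)$, so $V_a(x_1)\le\log(96/(c\gamma_*^2))\le24\Lambda$. Sum Lemma~\ref{lem:drift} over $T_0$ steps of the chain with this constant step size. The iterate $x_{t_*}$ is distributed as that chain at an independent uniform time. Hence
\begin{equation}\label{eq:warm}
\E[1-r_{t_*}]\le\frac{24\Lambda}{a\delta T_0}+\frac{2av}\delta\le3c .
\end{equation}

\emph{Convergence with probability one.} Condition on $t_*$. For $t\ge t_*$ put $W_t=V_{a_{t-1}}(x_t)$, where $a_0=a_1$. Let $\E_t$ be the expectation given the past up to $x_t$. We have $\log(a_{t-1}/a_t)\le2/n_t$ and $a_t\delta=8/n_t$. So \eqref{eq:change} and Lemma~\ref{lem:drift} give
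\begin{equation}\label{eq:super}
\E_tW_{t+1}\le W_t-\frac4{n_t}(1-r_t)+\frac{128t_0}{n_t^2}.
\end{equation}
Thus $Z_t=W_t+\sum_{u\ge t}128t_0/n_u^2$ is a nonnegative supermartingale, and $0\le Z_t-W_t\le256t_0/n_t$. It follows that $W_t$ converges almost surely. Summing \eqref{eq:super} shows that $\sum_t(1-r_t)/n_t<\infty$ almost surely, so $\liminf(1-r_t)=0$. By \eqref{eq:compare}, the limit of $W_t$ is zero and $r_t\to1$.

\emph{The rate.} Let $\kappa$ be the first $t\ge t_*$ with $W_t>1/4$. We use the maximal inequality for nonnegative supermartingales. With \eqref{eq:compare}, \eqref{eq:warm} and $256t_0/n_0=32c$, it gives
\[
\PP(\kappa<\infty)\le\PP(r_{t_*}<\tfrac12)+4\,\E[Z_{t_*};r_{t_*}\ge\tfrac12]\le6c+4(6c+32c)<0.002 .
\]
For $t_*\le t<\kappa$, \eqref{eq:compare} gives $r_t\ge1/2$ and $1-r_t\ge W_t/2$. So $w_t=\E[W_t;\kappa>t\mid t_*]$ satisfies
\[
w_{t+1}\le(1-2/n_t)\,w_t+n_0/n_t^2,\qquad w_{t_*}\le1/4 .
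\]
Since $(n-1)/n^2\le1/(n+1)$, induction yields $w_t\le n_0/n_t$. Take $T=T_0+\lceil1000n_0/\epsilon\rceil$. The maximal inequality from time $T$ gives
\[
\PP\Big(\kappa>T,\ \sup_{t\ge T}(1-r_t)>\epsilon\Bigm|t_*\Big)\le\frac2\epsilon\cdot\frac{n_0+256t_0}{n_T}\le0.004 .
\]
The total failure probability is below $0.01$, and $T=\cO(t_0(\Lambda+1/\epsilon))$. \hfill$\square$

\section{The proof of Theorem~\ref{thm:deep}}\label{app:deep}

Put $L=D\Delta$. Let $F_k$ be the matrix of Lemma~\ref{lem:filter}(b) with $\eta=2^{-k}/100$, which costs $\cO(k/\Delta)$ queries. The algorithm has three stages. We bound their costs on an event of probability at least $2/3$, and we abort if these bounds are exceeded.

\subsection*{Stage 1: reaching constant overlap}

Write $\gamma_x=\|Px\|$ for a unit vector $x$. Start from $x_1$ if $\gamma\ge N^{-1/2}$, and from a Haar-random unit vector otherwise. With probability at least $0.99$, the starting overlap is at least $\gamma_*/10$.

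For the current $x$, define
\[
y_0=x,\qquad z_k=F_ky_{k-1},\qquad y_k=(3-4\|z_k\|^2)z_k .
\]
A circuit for $y_k$ is obtained by amplifying a circuit for $z_k$ with $\ell=3$. Its cost obeys $q_k=3q_{k-1}+\cO(k/\Delta)$, so $q_k\le C3^k/\Delta$. Let $K$ be the largest integer with $C3^K\le L$. For large $L_0$ we have $K\ge1$ and $3^K=\Theta(L)$.

Since $|3-4t^2|\le3$ on $[0,1]$, we have
\[
Py_k=\kappa_kPx\ \text{ with }|\kappa_k|\le3^k,\qquad\|(I-P)y_k\|\le0.03^k .
\]
Suppose $3^k\gamma_x\le1/2$. Then $\sum_{i\le k}\|z_i\|^2\le\sum_{i\le k}\big(9^{i-1}\gamma_x^2+(0.01\cdot0.03^{i-1})^2\big)\le0.032$, and therefore
\begin{equation}\label{eq:gain}
\kappa_k\ge3^k\prod_{i\le k}\Big(1-\tfrac43\|z_i\|^2\Big)\Big(1-\tfrac{2^{-i}}{100}\Big)\ge0.9\cdot3^k .
\end{equation}

A \emph{test} of a vector estimates its norm to within $0.01$ by measuring the ancillas of its circuit. With $\cO(\log N)$ shots it errs with probability at most $1/(C_1N)$, where $C_1$ is a large constant. We will make $\cO(\log^2N)$ tests, so we may assume that none errs. One round consists of three steps.
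\begin{enumerate}
\item Test $F_1x$, whose norm is within $0.01$ of $\gamma_x$. If the estimate is at least $0.1$, then $\gamma_x\ge0.08$ and the stage ends. Otherwise $\gamma_x\le0.12$.
\item Test $y_1,y_2,\dots$ in turn. Stop at the first $k$ whose estimate is at least $0.1$, or at $k=K$. Put $\ell=3^k$.
\item Draw $M=\lceil C_1N/\ell^2\rceil$ estimators $g_i$ of $y_k$ from Proposition~\ref{prop:est}(c). Replace $x$ by the normalization of $x'=x+(\ell M)^{-1}\sum_ig_i$.
\end{enumerate}

We claim that
\begin{equation}\label{eq:level}
\ell\gamma_x\le1/2,\qquad 1/\ell\le3^{-K}+17\gamma_x .
\end{equation}
Indeed, $3\gamma_x\le1/2$. If $3^i\gamma_x\le1/2$ and the search passes level $i$, then \eqref{eq:gain} gives $0.9\cdot3^i\gamma_x\le0.11$, so $3^{i+1}\gamma_x\le1/2$. If the search stops at $k<K$, then $0.09\le\|y_k\|\le\ell\gamma_x+0.03$. This proves \eqref{eq:level}.

Write $x'=x+y_k/\ell+\xi$ and $\psi=Px/\gamma_x$. Call the round good if $|\ip\psi\xi|\le0.1\gamma_x$ and $\|\xi\|\le0.1$. In a good round, \eqref{eq:gain} gives $|\ip\psi{x'}|\ge1.8\gamma_x$, while $\|x'\|\le1+\frac13+0.1\le1.44$. So the overlap grows by a factor of at least $5/4$, and the stage ends within $\cO(\Lambda)$ good rounds.

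By Chebyshev's inequality, the first condition fails with probability at most $600/(C_1N\gamma_x^2)$. For the second, let $w_i=g_i-y_k$, so that
\[
\|\xi\|^2=(\ell M)^{-2}\sum_i\|w_i\|^2+2(\ell M)^{-2}\sum_{i<j}\re\ip{w_i}{w_j}.
\]
The first term is at most $9/C_1$, because $\|w_i\|^2\le9N$. The summands of the second term are centered and uncorrelated, with $\E|\ip{w_i}{w_j}|^2\le6\,\E\|w_i\|^2\le24N$. Hence its second moment is at most $48/(C_1^2N)$. So the second condition fails with probability $\cO(1/(C_1N))$. Along good rounds $\gamma_x$ grows geometrically from at least $1/(10\sqrt N)$. All these failure probabilities therefore sum to $\cO(1/C_1)$.

By \eqref{eq:level}, $\ell\le5\sqrt N$, and a round costs
\[
\cO\Big(\frac{N/\ell+\ell\log N}\Delta\Big)=\cO\Big(\frac{N/L+N\gamma_x+\gamma_x^{-1}\log N}\Delta\Big)
\]
queries. The last two terms form geometric sums over the rounds. The stage costs $\cO((N\Lambda/L+N)/\Delta)$.

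\subsection*{Stage 2: reaching constant precision}

Run Algorithm 1 from the current vector with $\gamma=0.08$ and the filter of Lemma~\ref{lem:filter}(a) of depth $\lceil1/\Delta\rceil\le D$. By Theorem~\ref{thm:conv}, $\cO(N/\Delta)$ queries give $1-r(x)\le1/100$ with probability $0.99$.

\subsection*{Stage 3: reaching precision $\epsilon$}

Put $\epsilon_j=4^{-j}/100$, and let $j_*\ge0$ be the least index with $\epsilon_{j_*}\le\epsilon$. Round $j<j_*$ starts from a unit vector $x$ with $1-r(x)\le\epsilon_j$. Let $F=F_1=f(H)$ and $w=(I-xx^\dagger)Fx$. Then
\[
0.98\le\ip x{Fx}\le1,\qquad \|w\|\le\|(F-f(\lambda_1))x\|\le1.01\sqrt{\epsilon_j}.
\]
Since $x$ is known, a circuit for $w$ costs $\cO(1/\Delta)$ queries. Let $\ell$ be the largest odd integer such that $\ell\le1/(3\sqrt{\epsilon_j})$ and $\ell$ uses of this circuit fit in depth $D$. Then $\ell=\Theta(\min\{L,\epsilon_j^{-1/2}\})$ and $\ell\arcsin\|w\|\le1/2$. Amplification thus gives a circuit for $\varrho\ell w$ with some $\varrho\in[0.95,1]$.

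Draw $M=\lceil C_1(j_*-j)^2N/(\ell^2\epsilon_j)\rceil$ estimators $g_i$ of this vector from Proposition~\ref{prop:est}(a). Replace $x$ by the normalization of
\[
x'=x+(\ell M)^{-1}\sum_ig_i=x+\varrho w+\xi .
\]
Since $\E\|\xi\|^2\le4N/(\ell^2M)$, we have $\|\xi\|\le0.1\sqrt{\epsilon_j}$ except with probability $400/(C_1(j_*-j)^2)$. These probabilities sum to $\cO(1/C_1)$.

The vector $x+\varrho w=(1-\varrho\ip x{Fx})x+\varrho Fx$ has norm at least one, because $w\perp x$. Its excited component has norm at most $(1-0.95\cdot0.98+0.01)\sqrt{\epsilon_j}\le0.08\sqrt{\epsilon_j}$. Hence $1-r(x')\le(0.18/0.99)^2\epsilon_j\le\epsilon_{j+1}$.

Round $j$ costs
\[
\cO\Big(\frac{M\ell}\Delta\Big)=\cO\Big((j_*-j)^2\frac N\Delta\Big(\frac1{L\epsilon_j}+\frac1{\sqrt{\epsilon_j}}\Big)\Big)
\]
queries. As $\epsilon_j\ge4^{j_*-j-1}\epsilon$, the sum over $j$ is $\cO(N/(\Delta L\epsilon)+N/(\Delta\sqrt\epsilon))$.

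The three costs add up to \eqref{eq:main}. The failure probability is $0.02+\cO(1/C_1)$, which is below $1/3$ for large $C_1$. \hfill$\square$

\section{The proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection*{The random instance}

Let $m_0=2\gamma+2/\sqrt N\le1/2$ and $m=m_0x_1$. Draw $z\in\mathbb C^N$ with density proportional to $e^{-N\|z-m\|^2}$. In the simulation model take $H=-8\Delta zz^\dagger$. In the block-encoding model take $U=(\sigma_x\otimes I)\exp(8i\Delta\,\sigma_y\otimes zz^\dagger)$, a self-inverse unitary that block encodes $H=-\sin(8\Delta zz^\dagger)$. In both models a query is $\exp(8i\Delta\,Y\otimes zz^\dagger)$ followed by a known unitary, where $Y$ is a fixed Hermitian matrix with $\|Y\|\le1$.

Let $\mathcal G$ be the event that $1/2\le\|z\|\le2$ and $|\ip{x_1}z|\ge2\gamma$. The variable $\|z\|^2$ has mean in $[1,5/4]$ and variance at most $3/(2N)$. Also $\PP(|\ip{x_1}{z-m}|>2/\sqrt N)=e^{-4}$. Hence $\PP(\mathcal G)\ge0.9$. On $\mathcal G$, the ground state is $z/\|z\|$, its energy lies in $[-1,-\Delta]$, and all other energies are zero. Its overlap with $x_1$ is at least $\gamma$. So we have an instance of Problem~\ref{prob} with $\mu=-\Delta/2$.

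Outside $\mathcal G$ we stop the algorithm if it exceeds its budget. We fix its classical randomness so that $\mathcal G$ and success occur together with probability at least $0.6$. By adding idle queries and iterations, we may assume exactly $T$ iterations of exactly $D$ queries each. Put $\tau=8\Delta D$.

Let $p_t(z)$ be the probability, given $z$, of the record of the first $t$ iterations. Expectations are over $z$ and the record. Write $\partial_a=\partial/\partial z_a$ and $\bar\partial_a=\partial/\partial\bar z_a$, and define
\[
J_t=\E\sum_a|\partial_a\log p_t|^2,\qquad S_t=N^2m_0^2+J_t .
\]
Then $S_t\ge4N$ and $S_0\le\min\{N^2/4,16N^2\gamma_*^2\}$.

All states and probabilities below are smooth in $z$, with derivatives of polynomial growth. The gradient of a probability vanishes wherever the probability does. So for a function $f$ of $z$ and the record with the same regularity, integration by parts gives
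\begin{equation}\label{eq:ibp}
\E\,\bar\partial_af=\E\big[f\cdot\big(N(z_a-m_a)-\bar\partial_a\log p_t\big)\big],
\end{equation}
together with the complex conjugate identity.

\subsection*{Fisher information controls the overlap}

\begin{lemma}\label{lem:overlap}
(a) If a density matrix $\rho$ on $\mathbb C^N$ is determined by the first $t$ outcomes, then $\E\ip z{\rho z}\le3S_t/N^2$.

(b) $S_T\ge N^2/(64\epsilon)$.
\end{lemma}
\begin{proof}
(a) By diagonalizing $\rho$, it suffices to treat $\rho=ww^\dagger$ with $w$ a unit vector. Let $\zeta=\ip w{z-m}$. Apply \eqref{eq:ibp} to $f=\bar w_a\bar\zeta$ and sum over $a$. The left side is $1$, so
\[
N\,\E|\zeta|^2\le1+(J_t\,\E|\zeta|^2)^{1/2}.
\]
Hence $\E|\zeta|^2\le2/N+J_t/N^2$, and $\E|\ip wz|^2\le2m_0^2+4/N+2J_t/N^2\le3S_t/N^2$.

(b) We follow the usual proof of Hardy's inequality. Let $\hat x$ be the normalized output. Put $z'=(I-\hat x\hat x^\dagger)z$ and $f=(\|z'\|^2+\epsilon)^{-1/2}$. Then $\|fz'\|\le1$ and
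\[
\sum_a\partial_a(fz'_a)=(N-1)f-\tfrac12\|z'\|^2f^3\ge(N-\tfrac32)f .
\]
The conjugate of \eqref{eq:ibp} gives $(N-\frac32)\E f\le N\,\E\|z-m\|+\sqrt{J_T}\le N+\sqrt{J_T}$. If $\mathcal G$ holds and the algorithm succeeds, then $\|z'\|^2\le4\epsilon$. So $\E f\ge0.6/\sqrt{5\epsilon}$. For $N\ge64$ and $\epsilon\le1/100$, this gives $\sqrt{J_T}\ge N(0.26/\sqrt\epsilon-1)\ge N/(8\sqrt\epsilon)$.
\end{proof}

\subsection*{Fisher information gained in one iteration}

\begin{lemma}\label{lem:fisher}
For every $t<T$,
\[
S_{t+1}\le\Big(1+\frac{C\tau^2}N\Big)S_t,\qquad S_{t+1}\le S_t+C\tau^2N,\qquad\sqrt{S_{t+1}}\le\sqrt{S_t}+6\tau .
\]
\end{lemma}

\begin{proof}
Given the record, the state of iteration $t+1$ is a unit vector $\Phi(u)=\sum_a\Phi_a(u)\otimes e_a$, for $0\le u\le\tau$. Here $\Phi_a$ lies in the space of all registers other than the queried system. The initial state does not depend on $z$. The state obeys
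\[
\dot\Phi=i(Y\otimes zz^\dagger)\Phi,
\]
except at finitely many times, when a unitary independent of $z$ is applied. For $w\in\mathbb C^N$ write $w^\dagger\Phi=\sum_a\bar w_a\Phi_a$. Define
\[
\chi=z^\dagger\Phi,\qquad O(u)^2=\E\|\chi(u)\|^2,\qquad X(u)^2=\E\sum_a\|\partial_a\Phi(u)\|^2 .
\]

\emph{Step 1: the overlap during the iteration.} Let $\Phi^0$ be the state of the same circuit with $Y$ replaced by $0$. It depends only on the record. Duhamel's formula gives $\|\Phi(u)-\Phi^0(u)\|\le\|z\|\int_0^u\|z^\dagger\Phi^0\|$. Therefore
\[
\|\chi(u)\|\le\|z^\dagger\Phi^0(u)\|+\|z\|^2\int_0^u\|z^\dagger\Phi^0(u')\|\,du' .
\]
Lemma~\ref{lem:overlap}(a), applied to the reduced state of $\Phi^0$, gives $\E\|z^\dagger\Phi^0\|^2\le3S_t/N^2$. By Gaussian concentration,
\[
\E\big[\|z\|^4\|z^\dagger\Phi^0\|^2\big]\le16\,\E\|z^\dagger\Phi^0\|^2+\E\big[\|z\|^6;\|z\|>2\big]\le16\,\E\|z^\dagger\Phi^0\|^2+C/N .
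\]
We use Minkowski's inequality and $S_t\ge4N$, together with the trivial bound $\|\chi\|\le\|z\|$. They give
\begin{equation}\label{eq:O}
O(u)\le\min\big\{2,\ C(1+u)\sqrt{S_t}/N\big\}.
\end{equation}

\emph{Step 2: a direct bound on the derivatives.} Differentiating the equation of motion gives
\[
\partial_a\dot\Phi=i(Y\otimes zz^\dagger)\partial_a\Phi+iY\chi\otimes e_a,\qquad
\bar\partial_a\dot\Phi=i(Y\otimes zz^\dagger)\bar\partial_a\Phi+iY\Phi_a\otimes z .
\]
The homogeneous terms and the known unitaries preserve norms. Hence
\begin{equation}\label{eq:direct}
\sum_a\|\bar\partial_a\Phi(u)\|^2\le u^2\|z\|^2,\qquad X(\tau)\le\sqrt N\int_0^\tau O(u)\,du .
\end{equation}

\emph{Step 3: a better bound for long circuits.} The first equation of Step 2 gives
\[
\frac{d}{du}X^2=-2\operatorname{Im}\,\E\sum_a\ip{\partial_a\Phi_a}{Y\chi}.
\]
We have $\ip{\partial_a\Phi_a}{Y\chi}=\bar\partial_a\ip{\Phi_a}{Y\chi}-\ip{\Phi_a}{Y\bar\partial_a\chi}$ and $\bar\partial_a\chi=\Phi_a+z^\dagger\bar\partial_a\Phi$. Applying \eqref{eq:ibp} to the total derivative, we find
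\begin{align*}
\E\sum_a\ip{\partial_a\Phi_a}{Y\chi}={}&N\,\E\ip\chi{Y\chi}-\E\sum_a\ip{\Phi_a}{Y\Phi_a}\\
&-N\,\E\ip{m^\dagger\Phi}{Y\chi}-\E\sum_a\ip{\Phi_a}{Y\chi}\,\bar\partial_a\log p_t-\E\sum_a\ip{\Phi_a}{Yz^\dagger\bar\partial_a\Phi}.
\end{align*}
The two terms in the first line are real, so they do not contribute. By the Cauchy--Schwarz inequality and \eqref{eq:direct}, the other three have modulus at most $Nm_0\,O(u)$, $\sqrt{J_t}\,O(u)$ and $u\,\E\|z\|^2\le5u/4$, respectively. Since $Nm_0+\sqrt{J_t}\le\sqrt{2S_t}$, integration yields
\begin{equation}\label{eq:long}
X(\tau)^2\le3\sqrt{S_t}\int_0^\tau O(u)\,du+2\tau^2 .
\end{equation}

\emph{Step 4: the measurement.} An outcome with projector $\Pi$ has probability $q=\|\Pi\Phi(\tau)\|^2$, and
\[
|\partial_aq|^2\le2q\big(\|\Pi\partial_a\Phi\|^2+\|\Pi\bar\partial_a\Phi\|^2\big).
\]
Given $z$ and the earlier record, $\partial_a\log q$ has mean zero. So $J_{t+1}-J_t=\E\sum_a|\partial_a\log q|^2$. Summing over outcomes and using \eqref{eq:direct}, we get
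\begin{equation}\label{eq:incr}
S_{t+1}-S_t\le2X(\tau)^2+3\tau^2 .
\end{equation}

Now insert \eqref{eq:O} into \eqref{eq:direct} if $\tau\le1$, and into \eqref{eq:long} if $\tau>1$. In both cases $X(\tau)^2\le C\tau^2S_t/N+2\tau^2$. Since $S_t\ge4N$, the first claim follows. The bound $O\le2$ in \eqref{eq:direct} gives $X(\tau)^2\le4N\tau^2$, and so the second claim. The same bound in \eqref{eq:long} gives $S_{t+1}-S_t\le12\tau\sqrt{S_t}+7\tau^2$, and so the third.
\end{proof}

\subsection*{Completion of the proof}

(a) Lemma~\ref{lem:overlap}(b) gives $S_T\ge N^2$. So $S_T/S_0\ge\max\{4,1/(16\gamma_*^2)\}$, which implies $\log(S_T/S_0)\ge\Lambda/2$. Iterating the three inequalities of Lemma~\ref{lem:fisher} yields
\[
\frac{CT\tau^2}N\ge\frac\Lambda2,\qquad CT\tau^2N\ge\frac34\cdot\frac{N^2}{64\epsilon},\qquad6T\tau\ge\frac12\cdot\frac N{8\sqrt\epsilon}.
\]
As $\tau=8\Delta D$, this is (a).

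(b) We may assume $D\le Q$, since lowering $D$ to $Q$ only increases \eqref{eq:main}. Iterations without queries only produce random bits and can be dropped. Group consecutive iterations into blocks, closing a block once it has made at least $D$ queries. There are at most $Q/D+1\le2Q/D$ blocks, each with fewer than $2D$ queries. By deferring measurements and using the control register, each block becomes a single iteration of depth $2D$. Now apply (a) with $T=\lfloor2Q/D\rfloor$.

(c) Here $m_0=2/\sqrt N$ and $\tau\le8$. Let $\xi=z-m$. For a fixed density matrix $\rho$ with eigenvalues $\rho_i$,
\[
\E\,e^{N\ip\xi{\rho\xi}/2}=\prod_i(1-\rho_i/2)^{-1}\le2 .
\]
By Jensen's inequality, the maximum of $\ip\xi{\rho\xi}$ over $2^B$ fixed density matrices has mean $\cO(B/N)$. At each time $u$, the reduced state of $\Phi^0(u)$ belongs to such a list. So $\E\|z^\dagger\Phi^0(u)\|^2=\cO(B/N)$, and Step 1 gives $O(u)^2=\cO(B/N)$. By \eqref{eq:direct} and \eqref{eq:incr}, $S_{t+1}-S_t=\cO(B\tau^2)$. Since $S_T-S_0=\Omega(N^2/\epsilon)$, the claim follows. \hfill$\square$

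\end{document}
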